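# Relative entropy and luck in a stationary environment

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Bayesian agent with a wrong belief may learn to optimize along some sequences of outcomes and fail along others. We ask when this can happen if the set of outcomes is finite, the true process is stationary and ergodic, and the belief is stationary. Call a sequence *fortunate* if the agent's average forecast error along it tends to zero, and *unfortunate* if this average stays bounded away from zero. We show that when the relative entropy of the belief is finite, however large, the two kinds of sequences cannot both have positive probability. Moreover, if fortunate sequences have positive probability, the agent's expected average loss vanishes in every bounded decision problem. For a non-atomic truth we prove a converse, valid on the sequences that do not begin with one designated outcome. There, every pair of disjoint events, one of which is null, is the pair of fortunate and unfortunate sets of a stationary belief with any prescribed finite non-zero relative entropy. With infinite relative entropy, every pair of disjoint events arises there.

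*Keywords:* Relative entropy; Merging of opinions; Stationary beliefs; Zero-one law

## 1. Introduction

Consider an agent who forecasts a stream of outcomes by Bayes' rule and responds optimally to his forecasts. Lehrer and Smorodinsky (2000) attach to every realized sequence a relative entropy, namely the exponential rate of the likelihood ratio between the belief and the truth. They show that the agent learns to optimize along the sequences on which this rate is zero. Their notions are pointwise so as to accommodate an agent whose success depends on the sequence he happens to see. They close with an example in which both measures are stationary and the likelihood ratio is nevertheless very irregular.

In this paper we ask whether success can be a matter of luck when the belief is stationary and the truth is stationary and ergodic. In that case the relative entropy is a constant. If the constant is zero, the agent learns almost surely. Otherwise the known results do not decide whether he learns, and some agents do. Nor is there an evident zero-one law, because a stationary belief may be influenced by the first observation forever.

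It turns out that the answer depends on whether the relative entropy is *finite*. Our first theorem says that if it is, an agent who learns with positive probability also learns in expectation. In particular, almost no sequence keeps his average error bounded away from zero.

Our second theorem is a converse for a non-atomic truth. On the sequences that do not begin with one designated outcome, the sets on which the agent learns and on which he never learns can be prescribed at will, subject only to the restriction just described. The restriction disappears as soon as the log-likelihood ratio is allowed to fall faster than linearly. If some outcome has probability zero, it can be the designated one, and we obtain a complete list of the possible pairs of sets. A third theorem shows that being $\varepsilon$-accurate on one fixed event and persistently wrong on another requires entropy of order at least $1/\varepsilon$.

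The link between entropy and luck is a comparison of the agent with a latecomer who holds the same belief but has missed the first few outcomes. Suppose the latecomer learns and the agent does not. Then the latecomer must come to regard the outcomes he missed as incredible. By ergodicity this happens at a positive fraction of all starting dates, and the sum of these surprises is bounded by the log-likelihood.

Merging of opinions originates in Blackwell and Dubins (1962), and its one-step versions in Kalai and Lehrer (1994) and Lehrer and Smorodinsky (1996). Gossner and Tomala (2008) bound the expected average error in terms of the relative entropy per stage. Ryabko and Hutter (2006) derive merging from subexponential lower bounds on the likelihood ratio, and observe that rare gross errors are compatible with merging on average. These bounds yield a vanishing error only at zero entropy. Al-Najjar and Shmaya (2014) prove that a stationary belief merges, on most stages, with almost all of its own ergodic components; here the truth need not be one of them. Berk (1966) and Shalizi (2009) study posteriors over misspecified models whose log-likelihoods have limiting rates. We do not assume that such a rate exists, and it need not (Shields, 1993). We know of no earlier zero-one law for merging that covers all stationary beliefs of finite relative entropy.

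Section 2 gives examples. Section 3 presents the model and the results, Section 4 contains the proofs, and Section 5 adds some remarks.

## 2. Motivating examples

In all three examples nature tosses a fair coin with outcomes $H$ and $T$. Let $\mu_k$ be the stationary measure obtained by tossing the coin $k$ times and repeating the resulting word forever. Mixtures of these measures were introduced in Example 6 of Lehrer and Smorodinsky (2000).

**Example 1.** The agent believes that the first toss is fair, and that the coin remains fair after $H$ but has parameter $1/4$ after $T$. He learns if and only if the first outcome is $H$, and his relative entropy is finite in both cases. Without stationarity, then, luck is easy to produce.

**Example 2.** The belief is $\sum_{k\ge1}2^{-k}\mu_k$. It is stationary, and its likelihood ratio after $n$ stages is at least $2^{1-n}$, so its relative entropy is finite. Suppose the first $n$ outcomes have no period shorter than $n$, an event of probability at least $1/8$.[^1] The posterior probability of $\mu_n$ is then $1/2$, and the agent assigns probability $3/4$ to the next outcome being equal to the *first* one. Thus stationarity and finite entropy do not make an agent forget how his history began.

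[^1]: A shorter period means that the first $i$ outcomes equal the last $i$ for some $1\le i\le n/2$. For $i=1$ this has probability $1/2$. For $i=2$ but not $i=1$ it has probability $1/8$, and all $i\geq3$ together contribute at most $1/4$.

**Example 3.** The belief is proportional to $\sum_{k\geq1} e^{-k^2}\mu_{k^2}$. Almost surely every component is eventually refuted, and by the Borel–Cantelli lemma $\mu_{k^2}$ is refuted by stage $k^2+\lceil2\log_2k\rceil$ for all large $k$. So, outside a set of stages $n$ of density zero, only components with $k^2>n$ survive. At these stages the forecast is exactly right, and the likelihood ratio is $e^{-n+o(n)}$. The same expression is a lower bound at the other stages. This agent learns almost surely, although his relative entropy is $-1$.

## 3. Model and results

### 3.1. Sequential decisions

Let $\Omega$ be a finite set of outcomes and let $\sigma$ be the shift on $\Omega^{\mathbb N}$. Write $\omega^n=\omega_1\dots\omega_n$, and let $\mathcal F_n$ be the algebra generated by $\omega^n$. For a measure $\nu$ and a finite word $x$, let $\nu(x)$ be the probability that the sequence begins with $x$, and let $\nu(\cdot|x)$ be the conditional distribution of the next outcome.

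Throughout, the truth $\mu$ is stationary and ergodic, with entropy rate $\mathcal H\le\log|\Omega|$. Expectations and the phrase "almost surely" (a.s.) refer to $\mu$. A *belief* is a probability measure $\nu$ such that $\nu(x)>0$ whenever $\mu(x)>0$, so that Bayes' rule applies.

At each stage the agent chooses an action from a finite set. His payoff depends on the action, the new outcome and the previous outcomes. The payoff function is *$M$-bounded* if all stage payoffs lie in $[-M,M]$. The strategy $f_\nu$ maximizes, after every history, the expected stage payoff under $\nu$. The agent's *loss* $\Delta_N$ is the average payoff of $f_\mu$ in the first $N$ stages minus that of $f_\nu$.

### 3.2. Fortunate and unfortunate sequences

Let $\|p-p'\|=\frac12\sum_a|p(a)-p'(a)|$, and put
$$e_n(\omega)=\|\nu(\cdot|\omega^n)-\mu(\cdot|\omega^n)\|,\qquad R_N=\frac1N\sum_{n=0}^{N-1}e_n .$$

**Definition 1.** A sequence $\omega$ is *fortunate* if $R_N(\omega)\to0$, and *unfortunate* if $\liminf R_N(\omega)>0$. These two sets are denoted by $F$ and $U$.[^2]

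[^2]: The word is borrowed from the title of the manuscript on which Lehrer and Smorodinsky (2000) is partly based.

In the language of Lehrer and Smorodinsky (2000), $F$ is the set on which $\nu$ $\eta$-merges to $\mu$ for every $\eta>0$. On a sequence that is neither fortunate nor unfortunate, the average error is small at some long horizons and not at others. The following standard lemma translates errors into payoffs.

**Lemma 1.** *(a) For every $M$-bounded payoff function, $0\le E\Delta_N\le4M\,ER_N$, and $|\Delta_N|\le4MR_N+o(1)$ a.s. (b) For every belief there is a $1$-bounded payoff function with two actions for which $\Delta_N=R_N/2+o(1)$ a.s.*

### 3.3. Entropy and luck

**Definition 2.** Let $Z_n=\nu(\omega^n)/\mu(\omega^n)$. The *relative entropy* of $\nu$ is $h=\liminf\frac1n\log Z_n$. We also write $\bar h=\limsup\frac1n\log Z_n$.

Almost surely $h\le0$, and $h=0$ implies that the sequence is fortunate (Lehrer and Smorodinsky, 2000, Remark 1 and Proposition 1).

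**Remark 1.** For a stationary belief, $h$ and $\bar h$ are a.s. constant. Indeed, the Shannon–McMillan–Breiman theorem states that $-\frac1n\log\mu(\omega^n)\to\mathcal H$ a.s., so $h=\mathcal H+\liminf\frac1n\log\nu(\omega^n)$. Stationarity gives $\nu(\omega_1\dots\omega_n)\le\nu(\omega_2\dots\omega_n)$. Hence $h\le h\circ\sigma$ a.s., and ergodicity makes $h$ constant. The same applies to $\bar h$.

Our main result is the following.

**Theorem 1.** *Let $\nu$ be a stationary belief.*

*(a) If $\mu(F)>0$ and $\mu(U)>0$, then $\frac1n\log Z_n\to-\infty$ a.s.*

*(b) Suppose that $h>-\infty$ and $\mu(A)>0$. If $E[R_N1_A]\to0$ along some sequence of horizons $N\to\infty$, then $ER_N\to0$ along the same sequence. In particular, if $h>-\infty$ and $\mu(F)>0$, then $E\Delta_N\to0$ uniformly over all $M$-bounded payoff functions.*

For instance, in Example 2 we have $Ee_n\ge1/32$, and so almost no sequence is fortunate.

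For the converse, fix an outcome $z\in\Omega$. Say that a belief *realizes* a pair of events $(F_0,U_0)$ *off $z$* if $F$ coincides with $F_0$, and $U$ with $U_0$, a.s. on the event $\{\omega_1\ne z\}$.

**Theorem 2.** *Suppose that $\mu$ is non-atomic. Let $z\in\Omega$, and let $F_0$ and $U_0$ be disjoint events.*

*(a) If $\mu(F_0)\mu(U_0)=0$, then for every $0<c<\infty$ there is a stationary belief with $h=-c$ that realizes $(F_0,U_0)$ off $z$.*

*(b) For every function $g(n)\to\infty$ there is a stationary belief that realizes $(F_0,U_0)$ off $z$, has $h=-\infty$, and a.s. satisfies $Z_n\ge e^{-ng(n)}$ for all large $n$.*

If $\mu$ is non-atomic and some outcome has probability zero, take it as $z$. The pairs that occur for stationary beliefs are then exactly the following, up to null sets.

| Relative entropy | Possible pairs $(F,U)$ |
|---|---|
| $h=0$ | $\mu(F)=1$ |
| any given $h\in(-\infty,0)$ | all disjoint pairs with $\mu(F)\mu(U)=0$ |
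| $h=-\infty$ | all disjoint pairs |

The theorem also applies to the fair coin, with $z=T$. There is a stationary belief for which, almost surely, the sequence is fortunate if it begins with $HH$ and unfortunate if it begins with $HT$. By Theorem 1 its entropy must be infinite. With entropy arbitrarily close to zero, the sequences beginning with $HH$ can be fortunate while those beginning with $HT$ are not. So the conclusion of Theorem 1(b) cannot be strengthened to almost sure learning.

The third theorem is the quantitative form of Theorem 1(a).

**Theorem 3.** *Let $0<\rho<1$.*

*(a) Let $\nu$ be a stationary belief and let $0<\varepsilon\le\rho^2/16$. If $\limsup R_N\le\varepsilon$ on an event $A$ and $\liminf R_N\ge\rho$ on an event $B$, then for every $j\ge1$*
$$\mathcal H-\bar h\ \ge\ \frac{\rho^4}{256\,j\,\varepsilon}\,\mu(B\cap\sigma^{-j}A).$$

*(b) Suppose that $\mu$ is non-atomic, some outcome has probability zero, and $B$ depends on finitely many coordinates. For all small $\varepsilon>0$ there is a stationary belief such that, a.s., $\limsup R_N\le\varepsilon$ off $B$ and $\liminf R_N\ge\rho$ on $B$, and $h\ge-C_\rho/\varepsilon$. The constant $C_\rho$ depends only on $\rho$.*

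Thus the order $1/\varepsilon$ in (a) cannot be improved in general.

### 3.4. The latecomer

Fix a stationary belief, an integer $j\ge1$ and a number $\lambda\in(0,1/2]$. A latecomer who starts observing at stage $j+1$ has average error $R_N\circ\sigma^j$. After $n$ observations, the probability he assigns to the outcomes he actually missed is
$$q_n(\omega)=\frac{\nu(\omega_1\dots\omega_{j+n})}{\nu(\omega_{j+1}\dots\omega_{j+n})}.$$
We measure his disbelief by $D_N=\frac1N\sum_{n<N}(1-q_n^\lambda)\in[0,1]$.

The first step shows that an accurate latecomer can differ from the agent only through disbelief.

**Proposition 1.** *Almost surely,*
$$(R_N-R_N\circ\sigma^j)^2\le\frac1\lambda\,R_N\circ\sigma^j+D_N+o(1).$$

The second step bounds disbelief by entropy.

**Proposition 2.** $E[\liminf D_N]\le4j\lambda(\mathcal H-\bar h)$, *and* $\limsup ED_N\le4j\lambda(\mathcal H-h)$.

### 3.5. Prescribing the agent's fortune

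In this subsection $\mu$ is non-atomic. We adjoin to $\Omega$ a fictitious outcome $*$, to which $\mu$ assigns probability zero, and write $\Omega_*=\Omega\cup\{*\}$. The first construction achieves approximately what we want.

**Proposition 3.** *Let $c>0$ and $0<\varepsilon<1$, and put*
$$K=K(c,\varepsilon)=c\lceil2/\varepsilon\rceil+\log\frac1{\varepsilon(1-e^{-c})}.$$
*For every $B\subset\Omega^{\mathbb N}$ that depends on finitely many coordinates, there are a stationary belief on $\Omega_*^{\mathbb N}$ and a constant $C\ge1$ such that, almost surely,*

*(i) $Z_n\le Ce^{-cn}$ for all $n$;*

*(ii) $-\frac1n\log Z_n\to c+K\mu(B\triangle\sigma^{-1}B)$;*

*(iii) $\limsup|R_N-(1-e^{-c})1_B|\le2\varepsilon$.*

By (ii), the entropy needed to make the agent's fortune depend on $B$ is governed by how far $B$ is from being invariant. Next we superpose such beliefs on different time scales.

**Proposition 4.** *Let $F_0$, $U_0$, and $c$ or $g$, be as in part (a) or (b) of Theorem 2. There is a stationary belief on $\Omega_*^{\mathbb N}$ which assigns probability one to $*$ occurring infinitely often, and for which $F=F_0$ and $U=U_0$ a.s. In case (a), $\frac1n\log Z_n\to-c$ a.s. In case (b), almost surely $\frac1n\log Z_n\to-\infty$ and $\frac1n\log Z_n\ge1-g(n)$ for all large $n$.*

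Finally, we replace $*$ by long runs of $z$. Primed symbols refer to the belief $\nu'$.

**Proposition 5.** *Let $z\in\Omega$, and let $\nu$ be a stationary belief on $\Omega_*^{\mathbb N}$ which assigns probability one to $*$ occurring infinitely often. There are a stationary belief $\nu'$ on $\Omega^{\mathbb N}$ and a constant $\kappa\ge1/2$ such that $Z'_n\ge\kappa Z_n$ for all $n\ge1$ and, a.s. on $\{\omega_1\ne z\}$,*

*(i) $Z'_n=\kappa Z_n$ for all large $n$ with $\omega_n\ne z$;*

*(ii) $F'$ coincides with $F$, and $U'$ with $U$.*

## 4. Proofs

We repeatedly use the strong law for martingale differences: if $(X_n)$ is uniformly bounded and adapted to a filtration $(\mathcal G_n)$, then $\frac1N\sum_{n<N}(X_{n+1}-E[X_{n+1}|\mathcal G_n])\to0$ a.s.

As a first application, let $y_n=(1-Z_{n+1}/Z_n)^+$. Then
$$E[y_n|\mathcal F_n]=\sum_a\big(\mu(a|\omega^n)-\nu(a|\omega^n)\big)^+=e_n,$$
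and so, for every belief,
$$R_N=\frac1N\sum_{n<N}y_n+o(1)\quad\text{a.s.}\tag{1}$$
We shall also use the fact that $s\mapsto(1-e^s)^+$ is $1$-Lipschitz.

**Proof of Lemma 1.** Given $\omega^n$, the stage payoff of $f_\mu$ minus that of $f_\nu$ has non-negative expectation under $\mu$ and non-positive expectation under $\nu$. It lies in $[-2M,2M]$, so its expectation under $\mu$ is at most $4Me_n$. This and the strong law give (a).

For (b), let $S=\{a:\nu(a|\omega^n)>\mu(a|\omega^n)\}$. One action pays $0$, and the other pays $1_S(\omega_{n+1})-\frac12\big(\mu(S|\omega^n)+\nu(S|\omega^n)\big)$. The second action is worth $e_n/2$ under $\nu$ and $-e_n/2$ under $\mu$. Apply the strong law again. ■

The next proof combines the bound on the variation of a posterior (Aumann and Maschler, 1995) with the Hellinger integrals used in the study of merging (Kakutani, 1948; Vovk, 2009).

**Proof of Proposition 1.** For two distributions $p,p'$, let $b=\sum_a\sqrt{p(a)p'(a)}$. The Cauchy–Schwarz inequality gives $\|p-p'\|^2\le1-b^2\le2(1-b)$. The inequality of the means gives $p^{1-\lambda}p'^{\lambda}\le(1-2\lambda)p+2\lambda\sqrt{pp'}$ coordinatewise. Therefore
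$$\sum_ap(a)^{1-\lambda}p'(a)^\lambda\le1-\lambda\|p-p'\|^2.\tag{2}$$

Fix a word $w$ of length $j$. For a word $x$ with $\nu(wx)>0$, let
$$q(x)=\nu(wx)/\nu(x),\qquad d(x)=\|\nu(\cdot|wx)-\nu(\cdot|x)\|.$$
Otherwise set $q(x)=d(x)=0$. By stationarity, $0\le q\le1$. When $q(x)>0$ we have $\nu(a|x)q(xa)=q(x)\nu(a|wx)$, and (2) yields
$$\sum_a\nu(a|x)q(xa)^\lambda\le q(x)^\lambda\big(1-\lambda d(x)^2\big).$$
This also holds when $q(x)=0<\nu(x)$, since both sides vanish. Replacing $\nu(\cdot|x)$ by $\mu(\cdot|x)$ changes the left side by at most the distance between them. Hence, whenever $\mu(x)>0$,
$$\lambda q(x)^\lambda d(x)^2\le q(x)^\lambda-\sum_a\mu(a|x)q(xa)^\lambda+\|\nu(\cdot|x)-\mu(\cdot|x)\|.$$

Let $\xi=\sigma^j\omega$, which has law $\mu$, and sum over $x=\xi^n$ for $n<N$. By telescoping and the strong law, the first two terms on the right contribute $o(N)$. Thus
$$\frac1N\sum_{n<N}q(\xi^n)^\lambda d(\xi^n)^2\le\frac1\lambda R_N(\xi)+o(1)\quad\text{a.s.}\tag{3}$$
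There are finitely many words $w$, so we may take $w=\omega^j$. Then $q(\xi^n)=q_n(\omega)$.

Let $q_\mu$ and $d_\mu$ be the same quantities with $\mu$ in place of $\nu$. For them the right side of (3) is $o(1)$. By martingale convergence, $q_\mu(\xi^n)$ tends to the conditional probability, given $\xi$, of the realized word $\omega^j$, and this is a.s. positive. It follows that $\frac1N\sum_{n<N}d_\mu(\xi^n)\to0$.

The triangle inequality gives $|e_{j+n}(\omega)-e_n(\xi)|\le d(\xi^n)+d_\mu(\xi^n)$. Consequently,
$$\big(R_N(\omega)-R_N(\xi)\big)^2\le\frac1N\sum_{n<N}d(\xi^n)^2+o(1).$$
Since $d^2\le q^\lambda d^2+(1-q^\lambda)$, the result follows from (3). ■

**Proof of Proposition 2.** For $0\le i\le m$, let $G_m(i)=-\log\nu(\omega_{i+1}\dots\omega_m)$, with $G_m(m)=0$. By stationarity, $G_m(i)$ is non-increasing in $i$. For $m=i+j+n$,
$$1-q_n(\sigma^i\omega)^\lambda\le\lambda\log\frac1{q_n(\sigma^i\omega)}=\lambda\big(G_m(i)-G_m(i+j)\big).$$
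For fixed $m$, the sum of the right side over $0\le i\le m-j$ telescopes, and is at most $\lambda jG_m(0)$. As $i$ and $n$ range over $0,\dots,N-1$, the index $m$ takes fewer than $2N$ values, none exceeding $2N+j$. Therefore
$$\frac1N\sum_{i<N}D_N(\sigma^i\omega)\le\frac{2j\lambda}N\log\frac1{\nu(\omega^{2N+j})}.\tag{4}$$
By Remark 1 and the monotonicity of $\nu(\omega^n)$ in $n$, the right side a.s. has lower limit $4j\lambda(\mathcal H-\bar h)$ and upper limit $4j\lambda(\mathcal H-h)$.

By the ergodic theorem, the lower limit of the left side is at least $E[\inf_{N\ge N_0}D_N]$ for every $N_0$. Letting $N_0\to\infty$ gives the first claim. The left side also lies in $[0,1]$ and has expectation $ED_N$, so Fatou's lemma gives the second. ■

For the constructions we extend $\mu$ to two-sided sequences. Rokhlin's lemma (see Shields, 1996) states that, if $\mu$ is ergodic and non-atomic, then for every $J$ and $\delta>0$ there is an event $W_0$ such that the sets $\sigma^{-t}W_0$, $0\le t\le J$, are disjoint and cover probability more than $1-\delta$.

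**Lemma 2.** *Let $\mu$ be non-atomic, $0<\varepsilon<1$ and $J=\lceil2/\varepsilon\rceil$. There is a set $W$, depending on finitely many positive coordinates, such that $\mu(W)<\varepsilon$ and every $\omega$ satisfies $\sigma^t\omega\in W$ for some $0\le t\le J$.*

**Proof.** Take $W_0$ from Rokhlin's lemma with $\delta=\varepsilon/4$. Then $\mu(W_0)<\varepsilon/2$. Approximate it by a set $W_1$ depending on finitely many coordinates, so closely that $\mu(W_1)<\varepsilon/2$ and that $W_2=\bigcup_{t=0}^J\sigma^{-t}W_1$ has probability more than $1-\varepsilon/2$. After a shift we may assume that these coordinates are positive. Let $W$ be the union of $W_1$ and the complement of $W_2$. ■

**Proof of Proposition 3.** The agent will believe that the true process runs in episodes, each ended by $*$. An episode that starts in $B$ may end on any day. Any other episode may end only on rare marked days, at which the accumulated risk is settled.

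Take $W$ and $J$ from Lemma 2, and choose $r\ge1$ so that $B$ and $W$ depend only on $\omega^r$. For $t\in\mathbb Z$, let
$$b_t=1_B(\sigma^t\omega),\qquad\phi_t=c+K|b_{t+1}-b_t|,$$
and call $t$ *marked* if $\sigma^t\omega\in W$. For $n\ge r$, let $m_n$ be the largest marked point in $[0,n-r]$, or $0$ if there is none. Put $s_n=n-r-m_n$, so that $0\le s_n\le J$. Define $\Lambda_n=0$ for $n<r$, and
$$\Lambda_n=\sum_{t=0}^{m_n-1}\phi_t+c\,b_0s_n\qquad(n\ge r).$$

The variable $\Lambda_n$ is $\mathcal F_n$-measurable, and $\Lambda_n\ge c(n-r-J)$. It is also non-decreasing in $n$. Indeed, let $n\geq r$. If $n+1-r$ is unmarked, then $\Lambda_{n+1}-\Lambda_n=cb_0$. If it is marked, the sum grows by at least $c(s_n+1)$, while the last term falls by at most $cs_n$.

Draw $\omega$ from $\mu$, and then an integer $\tau\ge0$ with $\Pr(\tau\ge n\,|\,\omega)=e^{-\Lambda_n(\omega)}$. The word $\omega_1\dots\omega_\tau*$ is an *episode*. Its mean length $L_0$ is finite. Let $\nu$ be the stationary concatenation of independent episodes; the first one is drawn with length-biased probability and entered at a uniformly chosen position.

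For a non-empty word $x$ over $\Omega$, the probability $\nu(x)$ is the expected number of occurrences of $x$ in one episode, divided by $L_0$. Since $\mu$ is stationary, for $n\ge1$ we obtain
$$Z_n=\frac1{L_0}\sum_{i\ge0}E\big[\exp(-\Lambda_{n+i}\circ\sigma^{-i})\,\big|\,\mathcal F_n\big].\tag{5}$$
This is positive, so $\nu$ is a belief. The lower bound on $\Lambda_n$ gives (i).

Now let $n\ge r+J$. Then $[0,n-r]$ contains a marked point, so starting $i$ stages earlier does not change the last marked point. Hence
$$\Lambda_{n+i}\circ\sigma^{-i}=\Lambda_n+\sum_{t=-i}^{-1}\phi_t+c(b_{-i}-b_0)s_n .$$
If $b_{-i}\ne b_0$, the middle sum is at least $ci+K$. The total of $\exp(-\Lambda_{n+i}\circ\sigma^{-i})$ over these $i$ is therefore at most
$$e^{-\Lambda_n}\,\frac{e^{cJ-K}}{1-e^{-c}}=\varepsilon e^{-\Lambda_n}.$$
The total over the other $i$ is $\alpha e^{-\Lambda_n}$, where
$$\alpha=\sum_{i\ge0}1_{\{b_{-i}=b_0\}}\exp\Big(-\sum_{t=-i}^{-1}\phi_t\Big)\in\Big[1,\frac1{1-e^{-c}}\Big]$$
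does not depend on $n$. Thus (5) becomes
$$Z_n=L_0^{-1}e^{-\Lambda_n}E[\alpha|\mathcal F_n](1+\theta_n),\qquad0\le\theta_n\le\varepsilon.\tag{6}$$

The ergodic theorem gives $\Lambda_n/n\to E\phi_0$, which proves (ii). The martingale $E[\alpha|\mathcal F_n]$ converges a.s. to a limit that is at least $1$. So, when $n+1-r$ is unmarked, (6) gives $|\log(Z_{n+1}/Z_n)+cb_0|\le\varepsilon+o(1)$, and therefore
$$|y_n-(1-e^{-c})b_0|\le\varepsilon+o(1).$$
Marked points have density less than $\varepsilon$, and (iii) follows from (1). ■

The next proof superposes widely separated time scales, as does Example 6 of Lehrer and Smorodinsky (2000).

**Proof of Proposition 4.** *Step 1: choice of sets.* We find sets $B_k$, each depending on finitely many coordinates, such that, up to null sets,
$$\liminf B_k=U_0,\qquad\limsup B_k=F_0^c.\tag{7}$$
In case (a) we also require $\beta_k=\mu(B_k\triangle\sigma^{-1}B_k)\to0$. It suffices to find measurable sets with these properties, since we may approximate the $k$th set within $2^{-k}$ and apply the Borel–Cantelli lemma.

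In case (b), let the sets alternate between $U_0$ and $F_0^c$. In case (a) with $\mu(U_0)=0$, partition $F_0^c$, for each $m=1,2,\dots$, into $m$ sets of probability at most $1/m$, and list all the pieces in order. If instead $\mu(F_0)=0$, do the same for $U_0^c$ and list the complements of the pieces. In both situations (7) holds and $\mu(B_k)$ tends to $0$ or to $1$, so $\beta_k\to0$.

*Step 2: the belief.* In case (a), let $c_k=c$ and $\varepsilon_k=\min\{1/2,\sqrt{\beta_k}+1/k\}$. In case (b), let $c_k=k$ and $\varepsilon_k=1/(k+1)$. Let $\nu_k$ be the belief of Proposition 3 for $(c_k,\varepsilon_k,B_k)$, with associated $Z^k_n$, $y^k_n$ and $C_k$. Put
$$\gamma_k=c_k+K(c_k,\varepsilon_k)\beta_k,\qquad\rho_k=1-e^{-c_k}.$$
In case (a), $K(c,\varepsilon_k)=O(1/\varepsilon_k)$, so $\gamma_k\to c$.

Set $t_0=p_1=1$. Inductively, choose an integer $t_k\ge(k+1)t_{k-1}$ so large that the following hold.

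- **(A)** With probability at least $1-2^{-k}$, for all $n\ge t_k$,
$$Z_n^{k+1}\ge e^{-(\gamma_{k+1}+\varepsilon_{k+1})n},\qquad\Big|\sum_{i<n}y_i^{k+1}-n\rho_{k+1}1_{B_{k+1}}\Big|\le3\varepsilon_{k+1}n.$$
- **(B)** $2C_{k+1}e^{-\varepsilon_kt_k}\le\varepsilon_kp_k/t_k$.
- **(C)** In case (b), $g(n)\ge\gamma_k+\gamma_{k+1}+5$ for all $n\ge t_k$.

Condition (A) can be met by Proposition 3 and (1). Then define $p_{k+1}=\exp\big(-(\gamma_k-c_k+2\varepsilon_k)t_k\big)$. By (B), the numbers $p_kC_k$ at least halve at each step, and
$$\sum_{l>k}p_lC_l\le2p_{k+1}C_{k+1}\le\frac{\varepsilon_kp_k}{t_k}\,e^{-(\gamma_k-c_k+\varepsilon_k)t_k}.\tag{8}$$

Modify $\nu_k$ by overwriting every $t_k$th outcome with $*$, using an independent, uniformly distributed phase. This preserves stationarity and multiplies the probability of each word in $\Omega^n$ by $(1-n/t_k)^+$. Let $\nu$ be the mixture of the modified measures with weights $p_k/\bar p$, where $\bar p=\sum_kp_k$. Under $\nu$ the outcome $*$ occurs infinitely often, and
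$$\bar pZ_n=\sum_kp_k(1-n/t_k)^+Z_n^k>0.\tag{9}$$

*Step 3: the likelihood.* Almost surely, the inequalities in (A) hold for all large $k$. Fix such a sequence $\omega$ and a large $k$, and let $t_{k-1}\le n<t_k$. The terms of (9) before the $k$th vanish. The $k$th term is at least $(p_k/t_k)e^{-(\gamma_k+\varepsilon_k)n}$. The later terms sum to at most $e^{-c_kn}\sum_{l>k}p_lC_l$, which by (8) is at most $\varepsilon_k$ times this lower bound. Thus
$$\bar pZ_n=p_k(1-n/t_k)Z_n^k(1+\theta_n),\qquad0\le\theta_n\le\varepsilon_k.\tag{10}$$

Now $p_kC_k\le C_1$, $1-n/t_k\ge1/(n+1)$ and $t_{k-1}\le n$. Hence (10) implies
$$c_k-o(1)\le-\frac1n\log Z_n\le(\gamma_{k-1}-c_{k-1}+2\varepsilon_{k-1})+\gamma_k+\varepsilon_k+o(1).$$
In case (a) both bounds tend to $c$. In case (b) the lower bound tends to infinity, and by (C) the upper bound is eventually at most $g(n)-1$.

*Step 4: the errors.* For $t_{k-1}\le n<t_k-1$, (10) gives
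$$|y_n-y_n^k|\le\varepsilon_k+\log\frac{t_k-n}{t_k-n-1}.$$
The logarithms telescope, and $t_k/(t_k-N)\le N+1$ for every integer $0\le N<t_k$. Using the second inequality of (A) at $N$ and at $t_{k-1}$, we get, for $t_{k-1}\le N\le t_k$,
$$\Big|\sum_{n=t_{k-1}}^{N-1}y_n-(N-t_{k-1})\rho_k1_{B_k}\Big|\le7\varepsilon_kN+\log(N+1)+1.$$
Apply this to the current interval and the preceding one, and note that $t_{k-2}=o(t_{k-1})$. By (1), for $t_{k-1}\le N\le t_k$,
$$R_N=\frac{t_{k-1}}N\,\rho_{k-1}1_{B_{k-1}}+\Big(1-\frac{t_{k-1}}N\Big)\rho_k1_{B_k}+o(1).$$
In particular, $R_{t_k}=\rho_k1_{B_k}+o(1)$. Since $\rho_k\ge\rho_1>0$, the sequence is fortunate exactly when it belongs to finitely many $B_k$, and unfortunate exactly when it belongs to all but finitely many. The conclusion follows from (7). ■

To remove the fictitious outcome we need one more lemma. In it, $z^L$ denotes the word consisting of $L$ copies of $z$.

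**Lemma 3.** *Let $\mu$ be non-atomic, and let $\nu,\nu'$ be any two beliefs. Almost surely on the event that $Z'_n/Z_n$ has the same value for all large $n$ with $\omega_n\ne z$, we have, for every $L\geq1$,*
$$R'_N\le2L\,R_N+\mu(z^L)+o(1).$$

**Proof.** Let $\tau_1<\tau_2<\cdots$ be the stages at which the outcome is not $z$. They have positive density, so $\tau_{i+1}/\tau_i\to1$. Put $Y_i=(1-Z_{\tau_{i+1}}/Z_{\tau_i})^+$, and define $Y_i'$ similarly. Then
$$Y_i\le\sum_{\tau_i\le n<\tau_{i+1}}y_n,$$
and on the event in question $Y_i=Y'_i$ for all large $i$.

Given $\mathcal F_{\tau_i}$, let $P$ and $Q$ be the laws, under $\mu$ and $\nu'$, of the next block of outcomes. The block runs up to and including the first outcome other than $z$, and is infinite if there is none. The computation preceding (1) gives $E[Y'_i|\mathcal F_{\tau_i}]=\|P-Q\|$. For an initial segment $v=z^s$ with $s\geq0$ and $P(v)>0$,
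$$P(v)\,\|P(\cdot|v)-Q(\cdot|v)\|\le\tfrac12\sum_a|P(va)-Q(va)|+\tfrac12|P(v)-Q(v)|\le2\|P-Q\|.$$

Let $X_i$ be the sum of $e'_n$ over $\tau_i\le n<\min\{\tau_{i+1},\tau_i+L\}$. Summing the last display over $s<L$ gives $E[X_i|\mathcal F_{\tau_i}]\le2L\,E[Y'_i|\mathcal F_{\tau_i}]$. Both $X_i$ and $Y_i'$ are bounded and $\mathcal F_{\tau_{i+1}}$-measurable, so the strong law yields
$$\sum_{i\le I}X_i\le2L\sum_{i\le I}Y_i'+o(I).$$
At each stage $n\ge\tau_1$ that is not counted in any $X_i$, the last $L$ outcomes equal $z$. Such stages have density $\mu(z^L)$. Altogether,
$$NR'_N\le2L\sum_{n<N}y_n+N\mu(z^L)+o(N),$$
and (1) completes the proof. ■

**Proof of Proposition 5.** Let $w$ range over the non-empty words over $\Omega$, and let $|w|$ denote length. Decomposing according to the nearest $*$ on each side gives, for every non-empty word $x$ over $\Omega$,
$$\nu(x)=\sum_w\nu(*w*)\cdot(\text{number of occurrences of }x\text{ in }w).\tag{11}$$
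Summing over the words $x$ of length one, we get $\sum_w|w|\,\nu(*w*)=\nu(\omega_1\ne*)$.

Let $\tilde w$ be the periodic sequence that alternates $w$ with a *padding block* $z^{|w|}$. Put $\kappa=1/\big(2\nu(\omega_1\ne*)\big)$ and
$$\nu'=\kappa\sum_w\nu(*w*)\sum_{i=0}^{2|w|-1}\delta_{\sigma^i\tilde w}.$$
This is a stationary probability measure on $\Omega^{\mathbb N}$. By (11), $\nu'(x)\ge\kappa\nu(x)$, so $\nu'$ is a belief and $Z_n'\ge\kappa Z_n$. If $x$ neither begins nor ends with $z$, then equality holds unless some occurrence of $x$ in some $\tilde w$ covers a whole padding block.

We show that, a.s., this exception applies to $x=\omega^n$ for only finitely many $n$. Since $\mu$ is non-atomic, $\mu(z^L)\to0$; choose $L$ with $\mu(z^L)<1/6$. Suppose that $\omega^n$ neither begins nor ends with $z$, and that one of its occurrences covers exactly $k\ge1$ padding blocks of length $\ell$. Then $n\le(2k+1)\ell\le3k\ell$.

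If $\ell\ge2L$, then $z^L$ occurs in $\omega^n$ at least $k\ell/2\ge n/6$ times. The ergodic theorem excludes this for large $n$. If $\ell<2L$, then $\omega^n$ has a period less than $4L$. This can happen for infinitely many $n$ only if $\omega$ is periodic, which has probability zero. This proves (i).

Now apply Lemma 3 to $(\nu,\nu')$ and to $(\nu',\nu)$. Since $\mu(z^L)\to0$, on $\{\omega_1\neq z\}$ the error $R_N$ tends to zero along a sequence of horizons if and only if $R_N'$ does. This proves (ii). ■

**Proof of Theorem 3.** (a) Take $\lambda=8\varepsilon/\rho^2\le1/2$. On $B\cap\sigma^{-j}A$ we have
$$\liminf(R_N-R_N\circ\sigma^j)^2\ge\rho^2/4,\qquad\limsup\lambda^{-1}R_N\circ\sigma^j\le\rho^2/8.$$
By Proposition 1, $\liminf D_N\ge\rho^2/8$ a.s. on this event. Proposition 2 now gives
$$\frac{\rho^2}8\,\mu(B\cap\sigma^{-j}A)\le\frac{32j\varepsilon}{\rho^2}(\mathcal H-\bar h).$$

(b) Let the null outcome play the role of $*$. Apply Proposition 3 with $1-e^{-c}=(1+\rho)/2$ and with $\varepsilon/2$ in place of $\varepsilon$, where $\varepsilon\le(1-\rho)/2$. The required bounds on $R_N$ follow from (iii). By (ii), $-h\le c+K(c,\varepsilon/2)\le C_\rho/\varepsilon$. ■

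**Proof of Theorem 1.** (a) Choose $0<\rho<1$ so that $B=\{\liminf R_N\ge\rho\}$ has positive probability. By ergodicity, $\mu(B\cap\sigma^{-j}F)>0$ for some $j\ge1$. Theorem 3(a) applies with $A=F$ and every small $\varepsilon$, so $\bar h=-\infty$.

(b) All limits are taken along the given sequence of horizons. Fix $j\geq1$, and integrate the inequality of Proposition 1 over $\sigma^{-j}A$. Its left side is at most $1$, so the term $o(1)$ may be taken in $[0,1]$, and its integral tends to zero. By stationarity,
$$E[(R_N\circ\sigma^j)1_{\sigma^{-j}A}]=E[R_N1_A]\to0.$$
Proposition 2 therefore yields
$$\limsup E\big[(R_N-R_N\circ\sigma^j)^2\,1_{\sigma^{-j}A}\big]\le4j\lambda(\mathcal H-h).$$
Since $h$ is finite and $\lambda$ is arbitrarily small, the left side is zero. Hence $E[R_N1_{\sigma^{-j}A}]\to0$ for every $j$.

By ergodicity, finitely many of the sets $\sigma^{-j}A$ cover all but an arbitrarily small probability. As $R_N\le1$, we conclude that $ER_N\to0$. For the last assertion, take $A=F$ and use bounded convergence and Lemma 1(a). ■

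**Proof of Theorem 2.** Apply Proposition 5 to the belief of Proposition 4. The resulting belief $\nu'$ realizes $(F_0,U_0)$ off $z$.

On the event $\{\omega_1\ne z\}$, which has positive probability, $Z'_n\ge\kappa Z_n$ for all $n\geq1$, with equality infinitely often. So $h'=\lim\frac1n\log Z_n$ there, and by Remark 1 the same holds almost surely. This limit is $-c$ in case (a) and $-\infty$ in case (b). Finally, in case (b), $Z'_n\ge Z_n/2\ge e^{-ng(n)}$ for all large $n$. ■

## 5. Final remarks

### 5.1. The designated outcome

The qualification "off $z$" cannot be dropped from Theorem 2. Let $\mu$ be the fair coin, with $\Omega=\{H,T\}$. For a stationary belief, $\nu(x)=\nu(Hx)+\nu(Tx)$, so $\nu(\cdot|x)$ is a convex combination of $\nu(\cdot|Hx)$ and $\nu(\cdot|Tx)$. Therefore, if both $H\omega$ and $T\omega$ are fortunate, so is $\omega$.

It follows that $F$ cannot equal $\{\omega_2=H\}$ a.s., since it would then contain almost all of $\{\omega_1=H\}$. We have not determined all the pairs $(F,U)$ that can occur on the whole space when every outcome has positive probability.

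### 5.2. Bounded surprises

Luck requires occasional surprises of unbounded size. Suppose that a stationary belief satisfies $Z_{n+1}/Z_n\ge\theta$ a.s. for all $n$, for some $\theta>0$. Then $-\log(Z_{n+1}/Z_n)\le y_n/\theta$, so (1) shows that $h=0$ a.s. on $F$. Since $h$ is constant, $\mu(F)$ equals one if $h=0$ and zero otherwise.

Without such a bound, an agent can concentrate his entropy on a set of stages of density zero, as in Example 3. Theorem 1 limits the extent to which his doing so can depend on the realized sequence.
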